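\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Gaussian basin of attraction for critical bulk statistics\\ of products of complex random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Akemann, Burda and Kieburg found a one-parameter family of local statistics in the bulk of long products of Ginibre matrices. They conjectured that it governs a whole Gaussian basin of attraction, with the width-to-spacing ratio of the Lyapunov exponents as the only parameter. We characterise this basin and classify the other basins for isotropic factors. Let $X$ be any sequence of invertible complex random matrices, with no assumption of independence, invariance or finite moments. We prove that the normalised characteristic polynomial of $X^\dagger X$ has a bulk limit on the critical scale if and only if the logarithms of the corresponding diagonal entries of the QR decomposition, taken in a Haar random frame, converge to an almost surely non-constant sequence. The two limit laws determine each other. The interpolating statistics appear exactly when the limiting QR exponents are independent Gaussians, and this is forced as soon as one of them is independent of the others. Any non-constant Gaussian limit gives the same statistics up to a rigid random shift. For a growing number of independent, identically distributed isotropic factors we obtain a necessary and sufficient condition on two exponents of one factor, and a L\'evy--Khintchine formula for all critical bulk limits, including non-Gaussian ones.
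\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The singular values of a product $X=X_M\cdots X_1$ of random $N\times N$ matrices are subject to two competing limit theorems. If $M$ grows at fixed $N$, their logarithms drift apart at rates given by the Lyapunov exponents and have Gaussian fluctuations~\cite{Newman,Reddy}. If $N$ grows at fixed $M$, they repel each other, and for complex Ginibre factors they follow the sine-kernel~\cite{LWZ}. Akemann, Burda and Kieburg~\cite{ABKletter,ABK} and Liu, Wang and Wang~\cite{LWW} identified the critical regime in between. For Ginibre factors with $j/M\to a\in(0,\infty)$, the unfolded logarithms near the $j$-th smallest singular value form the determinantal point process with kernel
\begin{equation}\label{kernel}
K_a(x,y)=\frac{1}{\sqrt{8\pi a}}\sum_{k\in\Z}e^{-(x-k)^2/(2a)}\int_{-1}^1 e^{a\pi^2u^2/2+i\pi(k-y)u}\,du .
\end{equation}
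The same process describes Dyson's Brownian motion at time $a$, started from the picket fence $\Z$~\cite{Johansson,ABK}.

On the basis of simulations it was conjectured in~\cite{ABK} that~\eqref{kernel} holds throughout a ``Gaussian basin of attraction'', which includes non-Gaussian and correlated factors. The parameter $a$ should always be the squared width-to-spacing ratio (WSR) of the finite-time Lyapunov exponents. The basin itself was left undefined, and so was the range of possible behaviour outside it. For sums of scalar random variables such questions are answered by the theorems of L\'evy, Lindeberg--Feller, Cram\'er and L\'evy--Khintchine. Our aim is to establish their counterparts for local spectral statistics.

Earlier results give sufficient conditions within particular families. The kernel~\eqref{kernel} was derived from exact formulas for Ginibre~\cite{ABK,LWW} and truncated unitary~\cite{GuLiu} factors. Ahn~\cite{Ahn} proved universality at the soft edge for unitarily invariant factors whose singular values stay away from $0$ and $\infty$, and raised the question of the bulk. On the global scale, Gorin and Sun~\cite{GorinSun} found the fluctuations for invariant factors, and singular values were compared with the growth of a fixed frame in~\cite{HP,HJ}.

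Our starting point is the way Lyapunov exponents are computed in practice, namely from the diagonal of a QR decomposition~\cite{Benettin}. The logarithms of the squared diagonal entries, which we call QR exponents, are sums over time for every product. In the critical regime they are not close to the logarithmic singular values on the scale of the level spacing. For Ginibre factors, for instance, they are independent and show no repulsion. Our first result is that they nevertheless carry exactly the same information. For an arbitrary sequence of invertible complex random matrices, the spectrum has a local limit in the bulk if and only if the QR exponents in a Haar random frame converge to an almost surely non-constant sequence, and the two limit laws determine each other (Theorem~\ref{thm:equiv}). A local limit is here a limit of the normalised characteristic polynomial. It implies convergence of the point process of levels.

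The second result is a rigidity property of these limits (Theorem~\ref{thm:basin}). If the limiting exponents are jointly Gaussian, with any means and covariances, then the levels follow~\eqref{kernel} up to a rigid Gaussian shift. Equal spacings, equal widths and the relation $a=\mathrm{WSR}^2$, with the common shift removed from the width, are consequences. One need not even assume Gaussianity. If a single limiting exponent is independent of the others, then all are Gaussian and the levels follow~\eqref{kernel}.

The remaining results concern isotropic factors. A product of two independent factors lies in the Gaussian basin only if, along subsequences, each factor does so or is locally trivial (Theorem~\ref{thm:cramer}). For a growing number of independent, identically distributed (i.i.d.) factors, membership of the basin is decided by two exponents of a single factor. The same condition is sufficient for dependent factors that are isotropic given the past (Theorem~\ref{thm:LF}). Finally, we list all critical bulk limits of such i.i.d.\ products (Theorem~\ref{thm:LK}) and exhibit a stable, non-Gaussian class.

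Theorem~\ref{thm:equiv} may be viewed as a bulk analogue of the theorem of Olshanski and Vershik~\cite{OV}, by which the corners of a large invariant matrix encode its extreme eigenvalues. Two-sided limits of a related kind occur for $q$-deformed characters in the work of Cuenca and Gorin~\cite{CG}, and for $p$-adic matrix products in that of Van Peski~\cite{VP}. At fixed $N$, a L\'evy--Khintchine formula on symmetric spaces is due to Gangolli~\cite{Gangolli}.

All our statements refer to complex matrices, to the bulk and to the critical scale. We do not treat the sine-kernel and picket fence regimes. For factors that are not isotropic, we reduce the conjecture of~\cite{ABK} to an equivalent central limit theorem, but we do not verify the latter for particular ensembles.

Section~\ref{sec:prel} introduces the objects and three exact results at finite $N$, two of which are derived in Appendices~\ref{app:det} and~\ref{app:window}. The equivalence is proved in Sec.~\ref{sec:bulk}, and the Gaussian basin is determined in Sec.~\ref{sec:duality}. Isotropic products are the subject of Sec.~\ref{sec:iso}. We conclude in Sec.~\ref{sec:summary}.

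\section{Preliminaries}\label{sec:prel}

Throughout, $X$ is a random invertible complex $N\times N$ matrix whose law may depend on $N$ in any way, and $Y=X^\dagger X$. We study the spectrum near an index $j=j(N)$ that satisfies the bulk condition
\begin{equation}\label{bulk}
j\to\infty,\qquad N-j\to\infty .
\end{equation}
The logarithms of the eigenvalues of $Y$, in increasing order, are denoted by $\lambda_k$ with $k\in I_N=\{-j,\ldots,N-1-j\}$.

Let $U$ be a Haar unitary matrix independent of $X$. Write $XU=QR$ with $Q$ unitary and $R$ upper triangular with positive diagonal. The \emph{QR exponents} are
\begin{equation}
r_k=2\ln R_{N-j-k,\,N-j-k},\qquad k\in I_N,
\end{equation}
and we set $r_k=0$ for $k\notin I_N$. A \emph{QR limit} $q=(q_k)_{k\in\Z}$ is a limit of $r$ in the sense of finite-dimensional distributions. For a product, the recursion $X_tQ_{t-1}=Q_tR_t$ with $Q_0=U$ gives $R=R_M\cdots R_1$, so that
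\begin{equation}\label{sum}
r_k=\sum_{t=1}^M r_k^{(t)},
\end{equation}
where $r^{(t)}$ is read off from $R_t$. Multiplying $X$ by a constant shifts all $\lambda_k$ and $r_k$ by the same amount. We absorb any centring in this way.

\subsection{Local Limits}

With $\kappa=j/(N-j)$, we define the \emph{levels} $x_k=\lambda_k-\ln\kappa$ and the normalised characteristic polynomial
\begin{equation}\label{FN}
F_N(z)=z^{-j}\,\frac{\det(Y+\kappa z)}{\det(Y+\kappa)}=z^{-j}\prod_{k\in I_N}\frac{e^{x_k}+z}{e^{x_k}+1}.
\end{equation}
Separating the positive from the negative levels, one sees that $F_N$ is of the form
\begin{equation}\label{Edrei}
F(z)=z^{d}\,e^{\gamma_+(z-1)+\gamma_-(z^{-1}-1)}\prod_{i\ge1}\big[1+\alpha_i(z-1)\big]\big[1+\beta_i(z^{-1}-1)\big],
\end{equation}
with $d\in\Z$, $\gamma_\pm\ge0$ and non-increasing summable sequences $\alpha_i,\beta_i\in[0,1/2]$. These functions are familiar from Edrei's work on total positivity~\cite{Edrei}. The levels of $F$ are the real $x$ with $F(-e^x)=0$, counted with multiplicity. The constants $\gamma_\pm$ record the effect of many distant levels.

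Let $\Omega$ be the set of functions~\eqref{Edrei} whose Laurent series terminates in neither direction. Termination would signal a spectral edge at a finite label. We say that $X$ has the \emph{local limit} $F$, a random element of $\Omega$, if $F_N\to F$ in distribution for the topology of locally uniform convergence on $\mathbb{C}\setminus\{0\}$. By Hurwitz's theorem the point process of the $x_k$ then converges to the levels of $F$. Translating $F$ by $Z$ means replacing it by $F(ze^{-Z})/F(e^{-Z})$.

For $F$ as in~\eqref{Edrei} and $y\in\R$, the ratio $F(ze^y)/F(e^y)$ is the generating function of an integer random variable $\cN_y$. It is a constant plus a signed sum of independent Bernoulli and Poisson variables. Its mean and variance are
\begin{equation}\label{mV}
m(y)=\partial_y\ln F(e^y),\qquad V(y)=m'(y)=\gamma_+e^y+\gamma_-e^{-y}+\sum_{\text{levels }x}\frac{1}{4\cosh^2[(x-y)/2]} .
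\end{equation}
Thus $V$ is a smoothed level density. It satisfies $|V'|\le V$, and the fourth central moment of $\cN_y$ is at most $3V(y)^2+V(y)$. We define random variables $\xi_k$ and their transforms by
\begin{equation}\label{xi}
\PP(\xi_k\le y)=\PP(\cN_y>k),\qquad h_k(s)=\E\, e^{(s-k)\xi_k}.
\end{equation}
This is a proper distribution for all $k$ if $F\in\Omega$, and for $k\in I_N$ if $F=F_N$. Its density is
\begin{equation}\label{density}
\Cov\big(\cN_y,\one\{\cN_y>k\}\big)\le\tfrac12\sqrt{V(y)} .
\end{equation}
For $F=F_N$ one obtains $\xi_k$ by adding independent standard logistic variables to the levels, reordering the results and taking the one with label $k$. When $Y=\one$, this is a shifted logit of a Beta variable. Marking that case by a superscript $0$, we have
\begin{equation}\label{h0}
h^0_k(s)=\kappa^{k-s}\,\frac{\Gamma(j+1+s)\,\Gamma(N-j-s)}{\Gamma(j+1+k)\,\Gamma(N-j-k)}\longrightarrow1
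\end{equation}
for fixed $k$ and $s$, by~\eqref{bulk}. In particular $\xi_k^0\to0$ in probability.

\subsection{Exact Results at Finite $N$}

Let $\Delta$ be the Vandermonde determinant and $\rho=(k)_{k\in I_N}$. For a fixed spectrum $\lambda$, the Gelfand--Naimark integral~\cite{GN} (see also~\cite[Sec.~2]{Ahn}) states that
\begin{equation}\label{GNint}
\E\exp\Big[\sum_k(s_k-k)r_k\Big]=\frac{\Delta(\rho)}{\Delta(s)}\,\frac{\det[e^{s_k\lambda_l}]}{\det[e^{k\lambda_l}]}.
\end{equation}
Let $Q_\lambda$ be the law of the diagonal of $U\diag(\lambda)U^\dagger$. By the Harish-Chandra--Itzykson--Zuber integral~\cite{HCIZ}, its Laplace transform is a constant times $\det[e^{s_k\lambda_l}]/[\Delta(s)\Delta(\lambda)]$. The right hand side of~\eqref{GNint} is the quotient of this transform at $s$ and at $\rho$. This proves the following known fact, cf.~\cite{Duistermaat,Klyachko}.

\begin{lemma}\label{lem:tilt}
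For a fixed spectrum, the law of $r$ is $e^{\sum_kkr_k}Q_\lambda(dr)/I(\lambda)$, where $I(\lambda)=\int e^{\sum_kku_k}Q_\lambda(du)$.
\end{lemma}

Since $Q_\lambda$ is permutation invariant, we obtain the \emph{exchange relation}. For every random $X$ and every $J\subset I_N$,
\begin{equation}\label{exchange}
\text{the tilted measure }\ e^{-\sum_{k\in J}kr_k}\,\PP\big((r_k)_{k\in J}\in dr\big)\ \text{ is permutation invariant.}
\end{equation}
Testing with continuous functions of compact support shows that it also holds for every QR limit and every finite $J\subset\Z$. It has two immediate consequences. If $g$ is a bounded function of finitely many exponents that changes sign when $r_k$ and $r_l$ are swapped, then
\begin{equation}\label{tanh}
\E\,g=\E\Big[g\,\tanh\frac{(k-l)(r_k-r_l)}{2}\Big],
\end{equation}
and
\begin{equation}\label{lower}
\PP(r_k-r_l\le-u)\le e^{-(k-l)u}\qquad\text{for }k>l,\ u>0 .
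\end{equation}
We write $\chi(u)=\max(-1,\min(u,1))$. For $D=r_{k+1}-r_k$, Eq.~\eqref{tanh} yields
\begin{equation}\label{drift}
\tfrac13\,\E\,\chi(D)^2\le\E\,\chi(D)\le\E\,\chi(D)^2 .
\end{equation}

The next formula links the exponents to the variables~\eqref{xi}. We put $\sinc u=\sin(\pi u)/(\pi u)$.

\begin{lemma}\label{lem:det}
For a fixed spectrum, distinct $k_1,\ldots,k_n\in I_N$ and $s_b=k_b+it_b$ with real $t_b$,
\begin{equation}\label{detformula}
\E\, e^{i\sum_bt_br_{k_b}}\;\det\big[\sinc(s_b-k_a)\,h^0_{k_a}(s_b)\big]_{a,b=1}^n=\det\big[\sinc(s_b-k_a)\,h_{k_a}(s_b)\big]_{a,b=1}^n .
\end{equation}
In particular, $\xi_k$ is distributed as the sum of $r_k$ and an independent copy of $\xi^0_k$.
\end{lemma}

The last lemma says that a finite window of exponents always belongs to a small random matrix. For $n\ge1$, let $\cM_n$ be the set of all laws of $(r_{-n},\ldots,r_n)$ for random matrices with $N=2n+1$ and $j=n$.

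\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(i)] $\cM_n$ is weakly closed, and the map from the law of the spectrum to the law of the exponents is a homeomorphism onto $\cM_n$.
\item[(ii)] For a law in $\cM_n$, the tilted measure~\eqref{exchange} is the distribution of the diagonal under a finite, unitarily invariant measure on Hermitian matrices.
\item[(iii)] For any $X$ with $\pm n\in I_N$, the law of $(r_{-n},\ldots,r_n)$ lies in $\cM_n$. Hence the same holds for every QR limit.
\item[(iv)] There is $c_n>0$, depending only on $n$, such that for every law in $\cM_n$ and $0<\epsilon\le1$,
\[
\PP\big(|r_1-r_0|>c_n\epsilon\big)\ge c_n\,\PP\Big(\max_{|k|\le n}|r_k-r_0|>\epsilon\Big).
\]
\end{enumerate}
\end{lemma}

\section{Bulk Statistics and QR Exponents}\label{sec:bulk}

\begin{theorem}\label{thm:equiv}
Let $X$ be any sequence of invertible complex random matrices, and assume~\eqref{bulk}. Then $X$ has a local limit $F$ if and only if it has a QR limit $q$ that is almost surely not a constant sequence. In this case, for distinct $k_1,\ldots,k_n$ and $s_b=k_b+it_b$ with real $t_b$,
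\begin{equation}\label{transform}
\E\, e^{i\sum_bt_bq_{k_b}}=\frac{\E\det\big[\sinc(s_b-k_a)\,h_{k_a}(s_b)\big]}{\det\big[\sinc(s_b-k_a)\big]},
\end{equation}
where $h_k$ is computed from $F$ by~\eqref{xi}. Conversely, the law of $q$ determines the law of $F$.
\end{theorem}

\subsection{Deterministic Spectra}

Let $\delta_c$ be the point mass at the constant sequence $q_k\equiv c$.

\begin{proposition}\label{prop:det}
Consider non-random matrices $X$.
\begin{enumerate}
\item[(i)] If $F_N\to F\in\Omega$, the law of $r$ converges to the law $P_F$ given by~\eqref{transform}. Under $P_F$, each $q_k$ is distributed as $\xi_k$, and $q_k\to\infty$ in probability as $k\to\infty$. In particular $P_F$ gives no mass to constant sequences.
\item[(ii)] Every $F\in\Omega$ is such a limit, for any $j(N)$ obeying~\eqref{bulk}. The map $F\mapsto P_F$ is continuous and injective.
\item[(iii)] If the law of $r$ converges to a probability measure $P$, then either $P=\delta_c$ for some $c\in\R$, or $F_N$ converges to some $F\in\Omega$ and $P=P_F$.
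\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $F(z)=\sum_lf_lz^l$, so that $f_l\ge0$ and $\sum_lf_l=1$. If $f_{-L}$ and $f_{L'}$ are positive, then
\begin{equation}\label{tails}
\PP(\xi_k\le y)\le \frac{e^{(k+1+L)y}}{f_{-L}}\quad(y\le0),\qquad \PP(\xi_k>y)\le \frac{e^{(k-L')y}}{f_{L'}}\quad(y\ge0).
\end{equation}
For $F\in\Omega$ we can take $L$ and $L'$ arbitrarily large. The coefficients of $F_N$ converge to those of $F$, so these bounds hold for $F_N$ up to a factor $2$ once $N$ is large. Therefore the $\xi_k$ converge in distribution together with all exponential moments, and the $h_k(s)$ converge.

By Cauchy's determinant formula, the denominator of~\eqref{transform} equals, up to a sign,
\[
\prod_b\sinc(it_b)\;\prod_{a<b}\frac{(k_a-k_b)(s_a-s_b)}{(s_a-k_b)(s_b-k_a)},
\]
which does not vanish for real $t_b$. Lemma~\ref{lem:det}, Eq.~\eqref{h0} and L\'evy's continuity theorem now give the convergence and identify the marginals. Finally, $\PP(\xi_k\le y)=\PP(\cN_y>k)\to0$ as $k\to\infty$.

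(ii) In~\eqref{Edrei}, keep the factors with $i\le K$, and replace the exponential by $K$ factors with $\alpha=\gamma_+/K$ and $K$ factors with $\beta=\gamma_-/K$. The result tends to $F$ as $K\to\infty$. For large $N$ it is approximated arbitrarily well by a function~\eqref{FN}. Indeed, by~\eqref{bulk} the remaining levels can be placed far to the left and far to the right in such numbers that the power $z^d$ is reproduced. A diagonal sequence converges to $F$. Continuity of $F\mapsto P_F$ follows from~\eqref{tails} as in (i). Injectivity holds because $P_F(q_k\le0)=\sum_{l>k}f_l$.

(iii) By Lemma~\ref{lem:det}, each $\xi_k$ converges in distribution to the corresponding marginal of $P$. Apply~\eqref{mV} to $F_N$, define $y_N$ by $m(y_N)=1/2$, and put $V_N=V(y_N)$.

Suppose first that $V_N\to\infty$ along a subsequence, and let $0<\epsilon<1$. Since $|V'|\le V$, we have $|m(y_N\pm\epsilon)-1/2|\ge\epsilon V_N/e$ and $V(y_N\pm\epsilon)\le eV_N$. Chebyshev's inequality gives $\xi_k-y_N\to0$ in probability for each $k$. By Lemma~\ref{lem:det} also $r_k-y_N\to0$, so $P=\delta_c$.

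Otherwise $V_N$ is bounded. Write $F_N(ze^{y_N})/F_N(e^{y_N})$ in the form~\eqref{Edrei}. Then $\sum_i(\alpha_i+\beta_i)\le2V_N$, and $d=1/2-\sum_i\alpha_i+\sum_i\beta_i$ is bounded. Every subsequence has a further one along which $d$, each $\alpha_i$ and $\beta_i$, and the two sums converge. Along it the functions converge to some $G$ of the form~\eqref{Edrei}, where $\gamma_\pm$ are the parts of the sums lost in the limit.

The variable $\cN_0$ of $G$ has mean $1/2$, so the event $\cN_0>0$ is non-trivial and the covariance in~\eqref{density} is positive for $k=0$. Hence $\PP(|\xi_0-y_N|\le1)$ stays away from zero along the subsequence. As $\xi_0$ is tight, $y_N$ is bounded there. After a further extraction, $F_N$ converges to some $F$ of the form~\eqref{Edrei}. For this $F$, the function $y\mapsto\PP(\cN_y>k)$ is the distribution function of $q_k$ under $P$. It is neither identically $0$ nor identically $1$, for any $k$, so $F\in\Omega$. By (i), $P=P_F$. By injectivity all subsequences lead to the same $F$.
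\end{proof}

The possible limit laws for deterministic spectra therefore form the set
\begin{equation}
\cS=\{P_F:F\in\Omega\}\cup\{\delta_c:c\in\R\},
\end{equation}
where $\delta_c$ is realised by scalar matrices. A diagonal argument and part (iii) show that $\cS$ is weakly closed. The proof also explains why constant sequences are excluded in Theorem~\ref{thm:equiv}. They arise when the smoothed density diverges, so that the spectrum is not on the critical scale.

\subsection{Random Spectra}

If $X$ has a local limit, Skorokhod's representation theorem and Proposition~\ref{prop:det}(i) show that $r$ converges to a sequence with law $\E P_F$. This sequence is almost surely non-constant and obeys~\eqref{transform}. For the other direction we first work along subsequences.

\begin{lemma}\label{lem:mix}
The law of every QR limit $q$ is a mixture of elements of $\cS$. If $q$ is almost surely non-constant, every subsequence has a further one along which $X$ has a local limit $F$, and $\E P_F$ is the law of $q$.
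\end{lemma}

\begin{proof}
Let $\mathbf P_N$ be the conditional law of $r$ given $X$. It is a random probability measure on $\R^\Z$, and it determines $F_N$ by Lemma~\ref{lem:det} and~\eqref{xi}. The mean measures $\E\mathbf P_N$ are tight, so by Markov's inequality the laws of the $\mathbf P_N$ are tight. Along a subsequence, and on a suitable probability space, $\mathbf P_N\to\mathbf P$ almost surely. Then $\E\mathbf P$ is the law of $q$, and $\mathbf P\in\cS$ by Proposition~\ref{prop:det}(iii). If $q$ is almost surely non-constant, the alternative $\mathbf P=\delta_c$ has probability zero. Hence $F_N$ converges almost surely to an element of $\Omega$.
\end{proof}

\subsection{Recovering the Spectrum}

It remains to show that $\E P_F$ determines the law of $F$. The main step is that a deterministic spectrum cannot be imitated by a random one. This rests on the identity $V=m'$ in~\eqref{mV}.

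\begin{lemma}\label{lem:extreme}
Let $F\in\Omega$ be fixed and $G\in\Omega$ random, with $\E P_G=P_F$. Then $G=F$ almost surely.
\end{lemma}

\begin{proof}
By~\eqref{xi}, the law of $\cN_y$ for $F$ is the average of its laws for $G$. Taking means and variances,
\begin{equation}
m_F(y)=\E\, m_G(y),\qquad V_F(y)=\E\,V_G(y)+\Var m_G(y).
\end{equation}
Integrate the second identity over an interval, and use $V=m'$ together with the first identity. This leaves $\int\Var m_G(y)\,dy=0$. By continuity in $y$ we get $m_G=m_F$ almost surely, and $F(1)=G(1)=1$ gives the claim.
\end{proof}

Fix $F\in\Omega$. By Lemma~\ref{lem:window} there is a unique law $\Lambda_n(F)$ of spectra of size $2n+1$ whose exponents are distributed as $(q_{-n},\ldots,q_n)$ under $P_F$, and it depends continuously on $F$. As $n\to\infty$, these random spectra have the QR limit $P_F$ by construction. By Lemmas~\ref{lem:mix} and~\ref{lem:extreme}, their normalised characteristic polynomials converge in probability to $F$.

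Now let $F$ be random. By dominated convergence, the normalised characteristic polynomial under $\E\Lambda_n(F)$ converges in distribution to $F$. On the other hand, $\E\Lambda_n(F)$ is determined by $\E P_F$, because of Lemma~\ref{lem:window}(i). So $\E P_F$ determines the law of $F$. All subsequential limits in Lemma~\ref{lem:mix} therefore have the same law, and Theorem~\ref{thm:equiv} is proved.

\section{Duality with Brownian Motion and the Gaussian Basin}\label{sec:duality}

Let $H_1$ be a Hermitian matrix with density proportional to $\exp[-\tr H_1^2/2]$, and for $T>0$ put
\begin{equation}\label{DBM}
H=T\diag(\rho)+\sqrt T\,H_1 .
\end{equation}
The law of $H$ is that of $\sqrt TH_1$, reweighted by $\exp[\tr(\diag(\rho)H)]$. Its eigenvalue distribution is thus that of $\sqrt TH_1$, reweighted by $I(\lambda)$. This weight cancels the denominator in Lemma~\ref{lem:tilt}. Consequently, the QR exponents of $X=e^{H/2}$ are exactly independent Gaussians with mean $kT$ and variance $T$, for all $N$ and $j$; compare~\cite{JO}.

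By Theorem~\ref{thm:equiv} these matrices have a local limit, which we call $F^T$. For $N=2n+1$ and $j=n$, the matrix $H/T$ is Dyson's Brownian motion at time $1/T$, started from $-n,\ldots,n$. Its eigenvalues converge to the determinantal process~\eqref{kernel}, see~\cite{Johansson} and~\cite[Sec.~VII]{ABK}. So the levels of $F^T$, divided by $T$, have the kernel $K_a$ with
\begin{equation}\label{WSR}
a=\frac1T=\frac{\Var q_k}{(\E q_{k+1}-\E q_k)^2}=\mathrm{WSR}^2 .
\end{equation}

\begin{theorem}\label{thm:basin}
Let $X$ be any sequence of invertible complex random matrices that has, under~\eqref{bulk}, an almost surely non-constant QR limit $q$. The following are equivalent.
\begin{enumerate}
\item[(a)] The local limit of $X$ is $F^T$ translated by $\mu$, for some constants $T>0$ and $\mu\in\R$.
\item[(b)] The $q_k$ are independent Gaussians with mean $\mu+kT$ and variance $T$, for some such constants.
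\item[(c)] The exponent $q_0$ is independent of $(q_k)_{k\ne0}$.
\item[(d)] The sequence $q$ has a finite range of dependence.
\end{enumerate}
The constants in (a) and (b) agree. Moreover, $q$ is jointly Gaussian if and only if the local limit is some $F^T$ translated by an independent, possibly degenerate, Gaussian variable.
\end{theorem}

\begin{proof}
The equivalence of (a) and (b) is Theorem~\ref{thm:equiv}, and (b) clearly implies (c) and (d).

Assume (c) or (d). For every $n$ there are a finite set $J\supset\{-n,\ldots,n\}$ and an $l\in J$ such that $q_l$ is independent of the other exponents with labels in $J$. The tilted measure~\eqref{exchange} then has the factor $f(du)=e^{-lu}\,\PP(q_l\in du)$ in the coordinate $l$. By permutation invariance it has the same factor in every coordinate. Undoing the tilt, we find that each $q_k$ with $k\in J$ is independent of the others and has a law proportional to $e^{ku}f(du)$. As $n$ is arbitrary, all $q_k$ are independent and
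\begin{equation}
\PP(q_k\in du)=\frac{e^{ku}}{\varphi(k)}\,\PP(q_0\in du),\qquad\varphi(s)=\E\, e^{sq_0}.
\end{equation}
In particular $\varphi$ is finite at all positive and negative integers, so it is entire. This step uses that we are away from both edges.

By Lemma~\ref{lem:window}(ii) and (iii), there is for each $n$ a unitarily invariant random Hermitian matrix of size $2n+1$ whose diagonal consists of independent copies of $q_0$. Its characteristic function is $A\mapsto\det\varphi(iA)$. Pickrell~\cite{Pickrell} and Olshanski and Vershik~\cite{OV} proved that such matrices exist in all sizes only if
\begin{equation}\label{PF}
\varphi(it)=e^{i\mu t-Tt^2/2}\prod_{l}\frac{e^{-i\eta_lt}}{1-i\eta_lt},\qquad \mu,\eta_l\in\R,\quad T\ge0,\quad\sum_l\eta_l^2<\infty .
\end{equation}
A non-zero $\eta_l$ would produce a pole of $\varphi$. Hence $q_0$ is Gaussian, and $T>0$ because $q$ is non-constant. This is (b).

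Now let $q$ be Gaussian, with mean vector $b$ and covariance matrix $C$. On a finite set $J$, the tilted measure is a multiple of the Gaussian with the same covariance and with means $b_k-\sum_{l\in J}C_{kl}\,l$. Its permutation invariance forces $C_{kl}=T\delta_{kl}+\sigma^2$ and then $b_k=\mu+kT$. Positivity of $C$ on large sets $J$ gives $T\ge0$ and $\sigma^2\ge0$. In other words,
\begin{equation}\label{gauss}
q_k=Z+kT+\sqrt T\,g_k
\end{equation}
in distribution, with independent standard Gaussians $g_k$ and an independent Gaussian $Z$ of mean $\mu$ and variance $\sigma^2$. This argument used only the exchange relation. Since $q$ is non-constant, $T>0$. The sequence~\eqref{gauss} is the QR limit of $e^{(Z+H)/2}$, whose local limit is $F^T$ translated by $Z$. Theorem~\ref{thm:equiv} gives the last assertion in both directions.
\end{proof}

At finite $N$ many non-Gaussian ensembles have independent exponents, namely the P\'olya ensembles~\cite{FKK}. Theorem~\ref{thm:basin} shows that their local limits in the bulk can only be translates of $F^T$. For Ginibre factors, the $e^{r_k^{(t)}}$ are independent Gamma variables with shape $j+k+1$. If $M/j\to T$, the classical central limit theorem gives (b) after centring. We thus recover the limiting point process of~\cite{ABK,LWW} with $a=\lim j/M$.

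\section{Universality Classes of Isotropic Products}\label{sec:iso}

A random matrix is called \emph{isotropic} if its law is invariant under right multiplication by unitary matrices. For independent isotropic factors the terms of~\eqref{sum} are independent, and $r^{(t)}$ is distributed as the QR exponents of $X_t$~\cite{Newman}. Theorem~\ref{thm:equiv} thus turns the multiplication of matrices into the addition of independent sequences.

\subsection{Two Factors}

\begin{theorem}\label{thm:cramer}
Let $X=X'X''$ with independent isotropic factors, and assume~\eqref{bulk}.
\begin{enumerate}
\item[(i)] If $X'$ and $X''$ have local limits at the index $j$, so has $X$. Its law depends only on the laws of those two limits.
\item[(ii)] Suppose $X$ has the local limit $F^T$. Then every subsequence has a further one, and there are constants $c_N>0$ and $T',T''\ge0$ with $T'+T''=T$, such that $c_NX'$ and $X''/c_N$ have the local limits $F^{T'}$ and $F^{T''}$ along it. For a vanishing parameter, this is to be read as saying that the QR limit is zero.
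\end{enumerate}
\end{theorem}

\begin{proof}
(i) The QR limit of $X$ is the independent sum $q'+q''$. Both $q'_k$ and $q''_k$ tend to $\infty$ in probability as $k\to\infty$, so the sum is almost surely non-constant. Apply Theorem~\ref{thm:equiv}.

(ii) The independent sum $r'_0+r''_0$ is tight, so both terms are tight after opposite deterministic shifts. This fixes $c_N$. The differences $r'_{k+1}-r'_k$ and $r''_{k+1}-r''_k$ are bounded below in probability by~\eqref{lower}. Their sum is tight, so each of them is tight. Along a subsequence we obtain QR limits $q'$ and $q''$ whose independent sum is Gaussian. By Cram\'er's theorem~\cite{Feller} both are Gaussian, hence of the form~\eqref{gauss}. Comparing covariances gives $T'+T''=T$ and $\sigma'=\sigma''=0$. The two means $\mu'=-\mu''$ can be absorbed in $c_N$.
\end{proof}

Thus a factor whose local limit is not a translate of some $F^{T'}$ cannot be brought into the Gaussian basin by multiplying it with any independent isotropic matrix.

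\subsection{The Gaussian Class}

Here the factors may depend on each other. We call them \emph{conditionally isotropic} if each $X_t$ is isotropic given $X_1,\ldots,X_{t-1}$. We write $\E_t$ for the expectation conditional on these matrices and $U$, and
\[
\langle g\rangle=\sum_{t=1}^M\E_t\,g(r^{(t)}).
\]

\begin{theorem}\label{thm:LF}
Let the factors be conditionally isotropic, let $T>0$, and assume~\eqref{bulk}. Suppose that, in probability and for every $\epsilon>0$,
\begin{equation}\label{LF}
\big\langle\one\{|r_0|+|r_1|>\epsilon\}\big\rangle\to0,\qquad\langle\chi(r_0)\rangle\to0,\qquad\langle\chi(r_1)\rangle\to T,\qquad\langle\chi(r_0)^2\rangle\to T,
\end{equation}
and $\sum_t[\E_t\chi(r_0^{(t)})]^2\to0$. Then the product has the local limit $F^T$. For i.i.d.\ isotropic factors with $M\to\infty$, the conditions~\eqref{LF} are necessary and sufficient for this.
\end{theorem}

Only the marginal laws of two exponents enter, and Lemma~\ref{lem:det} expresses them through the singular values of a factor.

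\begin{proof}
Fix $n\ge1$, put $|r|=\max_{|k|\le n}|r_k|$, and let $B$ be the event $|r|\le1$. All limits and bounds below hold in probability. The results of Sec.~\ref{sec:prel} apply to the conditional law of each $r^{(t)}$.

By~\eqref{LF} we have $\langle\chi(r_1-r_0)\rangle\to T$, so $\langle\chi(r_1-r_0)^2\rangle$ is bounded by~\eqref{drift}. Lemma~\ref{lem:window}(iv) shows that $\langle\one\{|r|>\epsilon\}\rangle\to0$ for every $\epsilon$. Integrating its inequality against $2\epsilon\,d\epsilon$ shows that $\langle\min(1,|r|^2)\rangle$ is bounded. These two facts imply $\langle|r|^3\one_B\rangle\to0$.

Let $b_k=\langle r_k\one_B\rangle$ and $C_{kl}=\langle r_kr_l\one_B\rangle$. Then $b_0\to0$, $b_1\to T$ and $C_{00}\to T$. For distinct $k,l,p$ we apply~\eqref{tanh} to the three functions $(r_k^2-r_l^2)\one_B$, $(r_k-r_l)r_p\one_B$ and $(r_k-r_l)\one_B$. This gives
\begin{equation}
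C_{kk}-C_{ll}\to0,\qquad C_{kp}-C_{lp}\to0,\qquad b_k-b_l-\frac{k-l}{2}\,(C_{kk}+C_{ll}-2C_{kl})\to0 .
\end{equation}
The last relation with $k=1$ and $l=0$ yields $C_{01}\to0$. Hence $C_{kl}\to T\delta_{kl}$ and $b_k\to kT$.

By~\eqref{tanh}, $\E_t[(r^{(t)}_k-r^{(t)}_0)\one_B]$ is bounded in modulus by a constant times $\E_t[|r^{(t)}|^2\one_B]$. These bounds have a bounded sum and a vanishing maximum over $t$. With the remaining hypothesis we get $\sum_t(\E_t[r_k^{(t)}\one_B])^2\to0$. So the sums of the conditional covariances of the $r^{(t)}\one_B$ also converge to $T\delta_{kl}$. With probability tending to one, $B$ occurs for all $t$. The martingale central limit theorem under the conditional Lindeberg condition~\cite[Cor.~3.1]{HH} now shows that the sums~\eqref{sum} converge to independent Gaussians with mean $kT$ and variance $T$. Theorem~\ref{thm:equiv} concludes the first part.

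For i.i.d.\ factors the extra hypothesis follows from~\eqref{LF}. If the local limit is $F^T$, then by Theorem~\ref{thm:equiv} the sums~\eqref{sum} with $k=0,1$ converge to Gaussians with mean $kT$ and variance $T$. The classical criterion for the normal convergence of i.i.d.\ triangular arrays~\cite[Ch.~XVII]{Feller} gives~\eqref{LF}.
\end{proof}

\subsection{All Classes}

For a real sequence $t$ with finitely many non-zero terms we write $t\cdot q=\sum_kt_kq_k$ and $\bar t=\sum_kt_k$.

\begin{theorem}\label{thm:LK}
Assume~\eqref{bulk} and $M=M(N)\to\infty$. The QR limits of products of $M$ i.i.d.\ isotropic factors, whose law may depend on $N$, are exactly the sequences with
\begin{equation}\label{LK}
\ln\E\,e^{it\cdot q}=i\mu\bar t-\frac{\sigma^2\bar t^{\,2}}{2}+T\sum_k\Big(ikt_k-\frac{t_k^2}{2}\Big)+\int_{\cS\setminus\{\delta_0\}}\E_P\big[e^{it\cdot q}-1-i\bar t\,\chi(q_0)\big]\,\Pi(dP).
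\end{equation}
Here $\mu\in\R$, $\sigma^2\ge0$, $T\ge0$, and $\Pi$ is a measure with $\int\E_P\chi(q_k)^2\,\Pi(dP)<\infty$ for all $k$. Such a product has a local limit if and only if $T>0$ or $\Pi(\{P_F:F\in\Omega\})=\infty$.
\end{theorem}

In terms of matrices, every class is a product of a random scalar, a Brownian factor $F^T$ and a Poisson family of factors with fixed local spectra. The proof needs the fact that spectra close to the trivial one produce no jumps.

\begin{lemma}\label{lem:nojump}
As $P\to\delta_0$ within $\cS\setminus\{\delta_0\}$, we have $P(|q_k|>\epsilon)=o\big(\E_P\chi(q_0)^2\big)$ for all $k$ and all $0<\epsilon<1$.
\end{lemma}

\begin{proof}
For $P=\delta_c$ the left hand side eventually vanishes. Let $P=P_F$ and $V=V(0)$. By~\eqref{density}, the density of $\xi_0$ on $[-1,1]$ is at most $\sqrt{eV}/2$. Hence $V\to\infty$, and eventually $\E_P\chi(q_0)^2\ge1/(8eV)$.

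Since $\PP(\cN_{\epsilon/2}>0)\to1$, Chebyshev's inequality gives $m(\epsilon/2)\ge-2\sqrt{eV}$ eventually. As $m'\ge V/e$ on $[-1,1]$, it follows that $m(\epsilon)-k\ge\epsilon V/6$ eventually. The bound on the fourth central moment yields $P(q_k>\epsilon)=\PP(\cN_\epsilon\le k)=O(V^{-2})$. The other tail is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LK}]
Write $t\cdot q=\bar t\,q_0+\sum_ku_k(q_{k+1}-q_k)$, a finite sum. The usual compensator would also contain the terms $iu_k\chi(q_{k+1}-q_k)$. By~\eqref{drift} their expectations under $P$ are $\Pi$-integrable. So the integral in~\eqref{LK} converges. It is the exponent of an infinitely divisible law $\cL_\Pi$ without Gaussian part, whose finite-dimensional L\'evy measures are the marginals of $\int P\,\Pi(dP)$ away from the origin.

\emph{Every law~\eqref{LK} occurs.} Let $\Pi$ first have finite support. Take as a factor a product of two independent isotropic matrices. One is a log-normal multiple of $e^{H/2}U'$, with $H$ as in~\eqref{DBM} for the parameter $T/M$. The other is $AU''$. Here $U',U''$ are Haar unitary. With probability $\Pi(\{P\})/M$, the matrix $A$ is taken from a deterministic sequence with QR limit $P$, and otherwise $A=\one$. For a suitable log-normal variable, the sums~\eqref{sum} converge to~\eqref{LK}.

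A general $\Pi$ is $\sigma$-finite. We exhaust it by finite measures, and approximate those weakly by finitely supported ones. The integrand in~\eqref{LK} is bounded and continuous in $P$, so the characteristic functions converge. A diagonal choice completes the construction.

\emph{No other law occurs.} We use the following classical facts~\cite[Ch.~XVII]{Feller}, for finitely many coordinates at a time. Suppose that sums of $M\to\infty$ i.i.d.\ vectors $Z$ converge to a law $\cL$. Then $\cL$ is infinitely divisible, and sums of $\lfloor M/K\rfloor$ terms converge to its convolution root $\cL^{1/K}$. Moreover, $M\E\min(1,|Z|^2)$ is bounded. If $g$ is bounded, continuous and zero near the origin, then $M\E g(Z)$ converges to the integral of $g$ against the L\'evy measure.

Let $\cL$ be the law of a QR limit of i.i.d.\ products. Each root $\cL^{1/K}$ is again the law of a QR limit. By Lemma~\ref{lem:mix}, $K\cL^{1/K}=\int P\,\Pi_K(dP)$ for a measure $\Pi_K$ of mass $K$ on $\cS$. We now apply the classical facts to $\cL=(\cL^{1/K})^{*K}$. There are $w_k>0$ with $\sum_kw_k\le1$ such that the continuous function
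\[
w(P)=\sum_kw_k\,\E_P\chi(q_k)^2
\]
has $\Pi_K$-integrals bounded in $K$. Also $\sup_K\int P(|q_k|>L)\,\Pi_K(dP)\to0$ as $L\to\infty$, for each $k$. Therefore the finite measures $w\,\Pi_K$ are tight on the closed set $\cS$. Take a subsequential limit, and let $\Pi$ be its restriction to $\cS\setminus\{\delta_0\}$, divided by $w$.

Let $g$ be a bounded continuous function of finitely many coordinates that vanishes near the origin. The function $P\mapsto\E_Pg/w(P)$ is bounded and continuous away from $\delta_0$. By Lemma~\ref{lem:nojump} it extends continuously by zero. So $\int\E_Pg\,d\Pi_K\to\int\E_Pg\,d\Pi$ along the subsequence. Thus $\cL$ and $\cL_\Pi$ have the same L\'evy measures, and $\cL=\cL_\Pi*\mathcal G$ with a Gaussian law $\mathcal G$.

Both $\cL$ and $\cL_\Pi$ belong to QR limits. On $\{-n,\ldots,n\}$ their tilted measures are therefore permutation invariant, and finite by Lemma~\ref{lem:window}. Tilting respects convolution. Dividing Fourier transforms near the origin, we see that the tilted Gaussian is permutation invariant too. Hence $\mathcal G$ has the form~\eqref{gauss} with $T\ge0$, which proves~\eqref{LK}.

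\emph{Existence of a local limit.} Suppose $T=0$ and $\Pi$ gives finite mass to the laws $P_F$. Then with positive probability no jump of this type occurs, and $q$ is constant. In the remaining cases we can split off an independent summand $q'$ for which $q'_k-q'_0\to\infty$ in probability, outside an event of arbitrarily small probability. The summand is either the Gaussian part or a compound Poisson part of large intensity. The remainder is again of the form~\eqref{LK}, so it obeys~\eqref{lower}. Hence $q$ is almost surely non-constant, and Theorem~\ref{thm:equiv} applies.
\end{proof}

Every $P\in\cS\setminus\{\delta_0\}$ has $P(q_0\ne0)=1$. So if the single variable $q_0$ in~\eqref{LK} is Gaussian, then $\Pi=0$ and the whole sequence is Gaussian.

\subsection{A Stable Class}

Non-Gaussian classes arise when the factors act for heavy-tailed times. Let $N=2n+1$, $j=n$, and
\begin{equation}
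X_t=e^{\theta_t\diag(\rho)/2}\,U_t,\qquad\theta_t=M^{-1/\nu}\Theta_t,
\end{equation}
with independent Haar unitaries $U_t$ and, independent of these, i.i.d.\ positive $\Theta_t$. We assume $\PP(\Theta_t>u)\sim u^{-\nu}$ as $u\to\infty$, where $0<\nu<1$.

For fixed $\theta$, both determinants in~\eqref{GNint} are of Vandermonde type, and the right hand side becomes
\begin{equation}
\prod_{k<l}\frac{\sinh[\theta(s_l-s_k)/2]}{s_l-s_k}\;\frac{l-k}{\sinh[\theta(l-k)/2]} .
\end{equation}
So the exponents of one factor are jointly distributed as $\sum_{l<k}v_{lk}-\sum_{l>k}v_{kl}$. The $v_{kl}$ are independent, with density proportional to $e^{(l-k)v}$ on $[-\theta/2,\theta/2]$. As $\Var v_{kl}\le\min\big(\theta^2/4,(l-k)^{-2}\big)$, we have $\Var r_k\le2\theta$. All but $2|k|$ terms cancel in the mean, so $|\E r_k|\le|k|\theta$, and $\E r_k\to k\theta$ as $N\to\infty$.

The characteristic function of one factor therefore differs from $1$ by $O(\min(1,\theta))$, uniformly in $N$. It converges, locally uniformly in $\theta>0$, to the one belonging to the levels $\theta\Z$. Consequently, when $M,N\to\infty$ at any relative rate, the product has a QR limit~\eqref{LK} with $T=\sigma=0$. Its jumps are the picket fences $\theta_i\Z$, where the $\theta_i$ form a Poisson process of intensity $\nu\theta^{-1-\nu}d\theta$. This intensity has infinite mass, so there is a local limit.

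This limit is not even a mixture of Gaussian classes. Given the $\theta_i$, with sum $\tau$, the variable $q_k$ has mean $k\tau$ and a finite variance independent of $k$. In particular $\tau=\lim_kq_k/k$. The conditional covariance of $q_0$ and $q_k$ is $-\sum_i\Var v_{0k}(\theta_i)$, which is negative and tends to zero as $k\to\infty$. So the variance of $q_k-q_0$ given $\tau$ depends on $k\geq1$. In any mixture of the laws~\eqref{gauss} it would equal $2\tau$.

\section{Summary}\label{sec:summary}

We have shown that, in the bulk and on the critical scale, the local spectral statistics of an arbitrary invertible complex random matrix are equivalent to the statistics of its QR exponents. This gives the Gaussian basin of attraction of~\cite{ABK} a literal meaning. Up to a rigid Gaussian shift, it consists of the matrices whose QR exponents obey a central limit theorem with a non-constant limit. The exchange relation~\eqref{exchange} explains why a single parameter survives, since it ties the spacing of the exponents to their variance. The agreement with Dyson's Brownian motion follows from the exact relation in Lemma~\ref{lem:tilt}. For i.i.d.\ isotropic factors we have found a necessary and sufficient condition for the Gaussian class, and all other classes.

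For the Bernoulli and memory ensembles simulated in~\cite{ABK}, the question of a local limit $F^T$ becomes a central limit problem for the sums~\eqref{sum}, finitely many at a time. Our proofs rely on the unitary group integral~\eqref{GNint}, so real and quaternionic frames require a different argument. It would also be interesting to know whether a refined scaling of the QR exponents captures the spectrum when the smoothed density diverges, which is where the sine-kernel belongs.

\appendix

\section{Derivation of the Determinantal Formula}\label{app:det}

We prove Lemma~\ref{lem:det}. Reductions of~\eqref{GNint} to determinants of small size were used in~\cite{CG,GorinSun}. The additional point here is the interpretation of the entries through the variables $\xi_k$.

Both sides of~\eqref{detformula} are continuous in $\lambda$, so we may take the $\lambda_l$ distinct. Define $L_k(s)$ by the interpolation conditions
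\begin{equation}\label{interp}
e^{s\lambda_l}=\sum_{k\in I_N}L_k(s)\,e^{k\lambda_l},\qquad l\in I_N .
\end{equation}
Let $p(z)=z^{-j}\prod_l(z-e^{\lambda_l})$, and let $p_{>k}$ be the part of this Laurent polynomial with powers greater than $k$. Summing a geometric series for each monomial gives
\[
\sum_{k\in I_N}w^kz^{-k-1}p_{>k}(z)=\frac{(z/w)^jp(z)-p(w)}{z-w}.
\]
Set $w=e^{\lambda_l}$, multiply by $z^s/p(z)$ and integrate. This shows that~\eqref{interp} is solved by
\begin{equation}
L_k(s)=\oint\frac{dz}{2\pi i}\,z^{s-k-1}\,\frac{p_{>k}(z)}{p(z)},
\end{equation}
where the contour encloses the eigenvalues and avoids the cut $(-\infty,0]$.

The quotient $p_{>k}/p$ is $O(z^{k+j+1})$ at the origin and bounded at infinity. For $-j-1<\operatorname{Re}s<k$ we can therefore collapse the contour onto the two sides of the cut. Since $p(z)$ is proportional to $F_N(-z/\kappa)$, the quotient at $z=-\kappa e^y$ equals $\PP(\cN_y>k)=\PP(\xi_k\le y)$. Hence
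\begin{equation}\label{Lk}
L_k(s)=-\kappa^{s-k}\,\frac{\sin[\pi(s-k)]}{\pi}\int_\R e^{(s-k)y}\,\PP(\xi_k\le y)\,dy=\kappa^{s-k}\sinc(s-k)\,h_k(s).
\end{equation}
By~\eqref{tails} with $L=j$ and $L'=N-j$, the function $h_k$ is analytic for $-j-1<\operatorname{Re}s<N-j$. So~\eqref{Lk} holds in this whole strip.

In~\eqref{GNint}, choose the argument with label $k_b$ equal to $s_b$, and all other arguments equal to their labels. By~\eqref{interp}, the quotient of determinants reduces to $\det[L_{k_a}(s_b)]$. Letting $\lambda\to0$, where $r=0$, shows that $\Delta(s)/\Delta(\rho)$ is the same determinant for $Y=\one$. The powers of $\kappa$ cancel, and we obtain~\eqref{detformula}. The last claim of the lemma is the case $n=1$.

\section{Window Matrices}\label{app:window}

We prove Lemma~\ref{lem:window}, starting with $N=2n+1$ and $j=n$.

\emph{Parts (i) and (ii).} Since $\sum_kk=0$, Jensen's inequality gives $I(\lambda)\ge1$. Weight the law of the spectrum by $1/I(\lambda)$ and conjugate $\diag(\lambda)$ by a Haar unitary matrix. The result is a finite invariant measure on Hermitian matrices. By Lemma~\ref{lem:tilt} its diagonal has the tilted distribution, which is (ii). The Fourier transform of an invariant measure is determined by its values on diagonal matrices. So the law of $r$ determines the weighted law of the spectrum, and hence the law itself.

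The map in (i) is continuous because $r$ is a continuous function of $XU$. Moreover, $e^{r_n}$ is the first diagonal entry of $U^\dagger YU$, and $e^{-r_{-n}}$ is the last diagonal entry of its inverse. Hence $e^{r_n}\ge e^{\lambda_n}b$ and $e^{-r_{-n}}\ge e^{-\lambda_{-n}}b'$, where $b$ and $b'$ are squared overlaps with the Beta$(1,2n)$ distribution. Tightness of the exponents thus implies tightness of the spectra. A continuous, injective and proper map between metric spaces is a homeomorphism onto a closed set, which gives (i).

\emph{Part (iii).} Let $N$ be arbitrary and let $J\subset I_N$ be an interval of labels. Denote by $R_J$ the corresponding diagonal block of $R$, and put $W_J=R_J^\dagger R_J$. This is a Schur complement in a leading block of $U^\dagger YU=R^\dagger R$. Multiplying the columns of $U$ that belong to $J$ by a unitary matrix conjugates $W_J$ by that matrix. So $W_J$ has a unitarily invariant law, and its Cholesky pivots are the $e^{r_k}$ with $k\in J$. Therefore $(r_k)_{k\in J}$ is distributed as the QR exponents of $W_J^{1/2}$.

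\emph{Part (iv).} Let $s_J$ be the logarithm of the condition number of $W_J$. The pivots of $W_J$ lie between its extreme eigenvalues, so $|r_k-r_l|\le s_J$ for $k,l\in J$.

Suppose $J$ has $p\ge3$ elements, and let $J'$ be obtained by removing the smallest. Then $W_{J'}$ is the leading corner of $W_J$. Condition on the spectrum of $W=W_J$ and scale it to norm one, so that its spectral diameter is $w=1-e^{-s_J}$. Then
\[
s_{J'}\ge|\ln W_{11}-\ln W_{22}|\ge|W_{11}-W_{22}| .
\]
The difference $W_{11}-W_{22}$ is at most $w$ in modulus. Its second moment is $2\tr(W_\circ^2)/(p^2-1)\ge w^2/p^2$, where $W_\circ$ is the traceless part of $W$. So its modulus exceeds $w/(2p)$ with probability at least $3/(4p^2)$. It follows that
\begin{equation}
\PP(s_{J'}>c\,\epsilon)\ge c\,\PP(s_J>\epsilon),\qquad0<\epsilon\le1,
\end{equation}
with $c\in(0,1)$ depending only on $p$. If the largest label is removed instead, $W_{J'}^{-1}$ is a corner of $W_J^{-1}$, and the same argument applies.

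Iterating, we pass from $\{-n,\ldots,n\}$ to $\{0,1\}$. By Lemma~\ref{lem:tilt} for matrices of size two, given $s=s_{\{0,1\}}>0$ the difference $r_1-r_0$ has a density proportional to $e^{u/2}$ on $[-s,s]$. It therefore exceeds $s/2$ with probability at least $1/4$. This proves (iv).

\begin{thebibliography}{99}

\bibitem{Newman} C.~M.~Newman, \emph{The distribution of Lyapunov exponents: exact results for random matrices}, Commun. Math. Phys. \textbf{103}, 121 (1986).

\bibitem{Reddy} N.~K.~Reddy, \emph{Equality of Lyapunov and stability exponents for products of isotropic random matrices}, Int. Math. Res. Not. (2019).

\bibitem{LWZ} D.-Z.~Liu, D.~Wang and L.~Zhang, \emph{Bulk and soft-edge universality for singular values of products of Ginibre random matrices}, arXiv:1412.6777.

\bibitem{ABKletter} G.~Akemann, Z.~Burda and M.~Kieburg, \emph{From integrable to chaotic systems: universal local statistics of Lyapunov exponents}, arXiv:1809.05905.

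\bibitem{ABK} G.~Akemann, Z.~Burda and M.~Kieburg, \emph{Universality of local spectral statistics of products of random matrices}, arXiv:2008.11470.

\bibitem{LWW} D.-Z.~Liu, D.~Wang and Y.~Wang, \emph{Lyapunov exponent, universality and phase transition for products of random matrices}, arXiv:1810.00433.

\bibitem{Johansson} K.~Johansson, \emph{Determinantal processes with number variance saturation}, Commun. Math. Phys. \textbf{252}, 111 (2004).

\bibitem{GuLiu} Y.~Gu and D.-Z.~Liu, \emph{Local statistics of singular values for products of truncated unitary matrices}, arXiv:2506.14193.

\bibitem{Ahn} A.~Ahn, \emph{Extremal singular values of random matrix products and Brownian motion on $\mathrm{GL}(N,\mathbb C)$}, arXiv:2201.11809.

\bibitem{GorinSun} V.~Gorin and Y.~Sun, \emph{Gaussian fluctuations for products of random matrices}, arXiv:1812.06532.

\bibitem{HP} B.~Hanin and G.~Paouris, \emph{Non-asymptotic results for singular values of Gaussian matrix products}, arXiv:2005.08899.

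\bibitem{HJ} B.~Hanin and T.~Jiang, \emph{Global universality of singular values in products of many large random matrices}, arXiv:2503.07872.

\bibitem{Benettin} G.~Benettin, L.~Galgani, A.~Giorgilli and J.-M.~Strelcyn, Meccanica \textbf{15}, 9 and 21 (1980).

\bibitem{OV} G.~Olshanski and A.~Vershik, \emph{Ergodic unitarily invariant measures on the space of infinite Hermitian matrices}, Amer. Math. Soc. Transl. Ser.~2 \textbf{175}, 137 (1996).

\bibitem{CG} C.~Cuenca and V.~Gorin, \emph{$q$-deformed character theory for infinite-dimensional symplectic and orthogonal groups}, Selecta Math. \textbf{26} (2020).

\bibitem{VP} R.~Van Peski, \emph{Reflecting Poisson walks and dynamical universality in $p$-adic random matrix theory}, arXiv:2312.11702.

\bibitem{Gangolli} R.~Gangolli, \emph{Isotropic infinitely divisible measures on symmetric spaces}, Acta Math. \textbf{111}, 213 (1964).

\bibitem{Edrei} A.~Edrei, \emph{On the generating function of a doubly infinite, totally positive sequence}, Trans. Amer. Math. Soc. \textbf{74}, 367 (1953).

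\bibitem{GN} I.~M.~Gelfand and M.~A.~Naimark, \emph{Unitary representations of the classical groups}, Trudy Mat. Inst. Steklov \textbf{36} (1950).

\bibitem{HCIZ} Harish-Chandra, Amer. J. Math. \textbf{79}, 87 (1957); C.~Itzykson and J.-B.~Zuber, J. Math. Phys. \textbf{21}, 411 (1980).

\bibitem{Duistermaat} J.~J.~Duistermaat, \emph{On the similarity between the Iwasawa projection and the diagonal part}, M\'em. Soc. Math. France \textbf{15}, 129 (1984).

\bibitem{Klyachko} A.~A.~Klyachko, \emph{Random walks on symmetric spaces and inequalities for matrix spectra}, Linear Algebra Appl. \textbf{319}, 37 (2000).

\bibitem{JO} L.~Jones and N.~O'Connell, \emph{Weyl chambers, symmetric spaces and number variance saturation}, ALEA \textbf{2}, 91 (2006).

\bibitem{Pickrell} D.~Pickrell, \emph{Mackey analysis of infinite classical motion groups}, Pacific J. Math. \textbf{150}, 139 (1991).

\bibitem{FKK} Y.-P.~F\"orster, M.~Kieburg and H.~K\"osters, \emph{Polynomial ensembles and P\'olya frequency functions}, J. Theor. Probab. \textbf{34} (2021).

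\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971).

\bibitem{HH} P.~Hall and C.~C.~Heyde, \emph{Martingale Limit Theory and Its Application} (Academic Press, 1980).

\end{thebibliography}

\end{document}
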